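\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\bXS{\bar X_S}
\def\bXL{\bar X_L}
\def\hXS{\hat X_S}
\def\hXL{\hat X_L}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Robust Matrix Decomposition under a Spectral Condition on the Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m\times n$ matrix is the sum of a matrix of rank $r$ and a sparse matrix of outliers, and the two are to be separated by minimizing an $\ell_1$ norm plus a trace norm. The deterministic guarantee of Hsu, Kakade and Zhang allows a fraction of order $1/r$ of each row and column to be corrupted. They asked for deterministic conditions that avoid this loss of a factor of $r$. We give such a condition, based on the spectral norm of the sign matrix of the outliers. It contains the earlier condition up to an absolute constant. For random row and column spaces, it covers every pattern that fills at most a small constant fraction of each row and column and whose sign matrix has a suitable completion of spectral norm at most $c\sqrt{mn/(r+\log(m+n))}$. A bound of this form is necessary for every pattern. In particular, for such spaces a constant fraction of outliers can be corrected at rank proportional to the dimension if either their signs or their locations are random, the other being adversarial.
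\end{abstract}

\section{Introduction}

Let $Y=\bXS+\bXL\in\R^{m\times n}$, where $\bXS$ is sparse and $\bXL$ has rank $r\geq1$. In principal component analysis, $\bXL$ holds the data and $\bXS$ holds gross errors. The standard way to recover both from $Y$ is to minimize
\[
g(X_S,X_L):=\lambda\|X_S\|_1+\|X_L\|_*
\]
over all decompositions of $Y$. Here $\|\cdot\|_1$ is the entry-wise $1$-norm and $\|\cdot\|_*$ is the trace norm.

Hsu, Kakade and Zhang \cite{HKZ} proved that this succeeds when a product $\alpha\beta$ is below a constant. For square matrices, $\alpha$ is the largest number of outliers in a row or column, and $\beta$ is a coherence parameter of order at least $r/n$. The result needs no randomness, but it allows only a fraction $O(1/r)$ of outliers. Probabilistic analyses allow a constant fraction. The discrepancy persists when both the singular subspaces and the support are random, and \cite[Sections 1.1 and 2.4.1]{HKZ} poses the problem of removing it with other deterministic conditions.

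We reduce both factors of the product. The factor $\alpha$ becomes the spectral norm of $\sign(\bXS)$, or of a completion of it, which can be as small as $\sqrt\alpha$. The factor $\beta$ becomes a quantity that can always be taken to be $O(\beta)$ and is $O(\sqrt{r+\log n}/n)$ for random subspaces. The resulting deterministic theorem closes the gap for random subspaces, at all ranks up to a constant fraction of the dimension.

\subsection{Related work}

Deterministic guarantees began with Chandrasekaran et al.\ \cite{CSPW}, and \cite{HKZ} is the work closest to ours. Chen et al.\ \cite[Theorem 3]{CJSC} obtained the same scaling as \cite{HKZ} and also allowed erasures. Both \cite{CSPW} and \cite{CJSC} use the largest spectral norm of a bounded matrix carried by the support. This quantity does not benefit from cancellation among signs, and their conditions still restrict the fraction of outliers to $O(1/r)$ or less. The non-convex methods of \cite{NNSAJ,YPCC} have the same restriction.

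Cand\`es et al.\ \cite{CLMW} allow a constant fraction of outliers at rank up to order $n/\log^2n$. Their support is uniformly random, the signs are fixed in advance, and the entries of the product of the two singular vector matrices must be small. The mixed model of \cite{CJSC} adds adversarial locations, but only a fraction $O(1/(r\log^4n))$ of them. For random subspaces, our result removes all these restrictions. It does not replace \cite{CLMW} for low-rank matrices whose singular subspaces contain sparse vectors. Nor do we aim at optimal rates under dense random noise, for which see \cite{CFMY}.

Several ingredients come from elsewhere. For single vectors, our condition on the singular subspaces is the uncertainty principle that Lyubarskii and Vershynin \cite{LV} use to construct Kashin representations. Imposing a condition on whole subspaces spanned by sparse vectors follows Kalachev and Panteleev \cite{KP}, who use an exact version over finite fields for product codes. Lemma~\ref{lem:select} is a variant of volume-based row selection \cite{GT,DRVW}, and Lemma~\ref{lem:dyadic} is an inequality of Stechkin type. The main new step is Lemma~\ref{lem:rows}. It gives a contraction in a norm of trace type, avoiding the factor $\sqrt r$ that is lost by passing through the Frobenius norm.

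\subsection{Outline}

Section~\ref{sec:results} states the results and gives examples. Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:incoh} proves the incoherence estimate. Section~\ref{sec:opt} deduces the deterministic guarantee. Section~\ref{sec:random} treats random subspaces.

\section{Main results}\label{sec:results}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, the largest Euclidean norm of a row is $\|\cdot\|_{2\to\infty}$, and $P_R$ is the orthogonal projector onto a subspace $R$. No attempt is made to optimize constants.

\subsection{Optimization formulations}

We use the two programs of \cite{HKZ}. The constrained formulation is
\begin{equation}\label{eq:opt1}
\min\ g(X_S,X_L)\quad\text{s.t.}\quad \|X_S+X_L-Y\|_1\le\epsilon,\quad \|X_S+X_L-Y\|_*\le\epsilon_*,
\end{equation}
and the regularized formulation is
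\begin{equation}\label{eq:opt2}
\min\ \frac1{2\mu}\|X_S+X_L-Y\|_F^2+g(X_S,X_L).
\end{equation}

\subsection{Identifiability conditions}

Fix a target $(\bXS,\bXL)$. Let $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ hold the singular vectors of $\bXL$. Let $\Omega$ be the space of matrices supported within the support of $\bXS$, and let $T=\{UA^\top+BV^\top\}$ be the tangent space at $\bXL$. The orthogonal projectors are $\P_\Omega$ and
\[
\P_TX=UU^\top X+XVV^\top-UU^\top XVV^\top .
\]
If $\bXS$ has at most $d_c$ non-zero entries per column and $d_r$ per row, with both bounds attained, the parameters of \cite{HKZ} are
\[
\alpha(\rho)=\max\{\rho d_c,\ d_r/\rho\},\qquad
\beta(\rho)=\rho^{-1}\|U\|_{2\to\infty}^2+\rho\|V\|_{2\to\infty}^2+\|U\|_{2\to\infty}\|V\|_{2\to\infty},
\]
where $\rho>0$. By the Schur test, any matrix in $\Omega$ with entries in $[-1,1]$ has spectral norm at most $\alpha(\rho)$.

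Our first property concerns the outliers. For $\theta\in[0,1]$, a \emph{$\theta$-completion} is a matrix $M$ that equals $\sign(\bXS)$ on the support of $\bXS$ and has entries in $[-\theta,\theta]$ elsewhere. Put
\[
\nu_\theta:=\min\{\|M\|: M\text{ is a $\theta$-completion}\}.
\]
This is the value of a semidefinite program that involves only the sign pattern, and
\[\nu_1\le\nu_\theta\le\nu_0=\|\sign(\bXS)\|\le\alpha(\rho).
\]

Our second property concerns the singular subspaces. Fix $\kappa:=10^{-3}$. For real $s>0$, a vector is \emph{$s$-sparse} if it has at most $s$ non-zero entries. We call $V$ \emph{$s$-diffuse} if
\[
\|P_RV\|_F^2\le\kappa^2\dim R\quad\text{for every subspace $R$ spanned by $s$-sparse vectors.}
\]
This depends only on the range of $V$. It implies $\|V^\top x\|\le\kappa\|x\|$ for all $s$-sparse $x$.

\begin{proposition}\label{prop:incoh}
If $s\|V\|_{2\to\infty}^2\le\kappa^2$, then $V$ is $s$-diffuse.
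\end{proposition}
\begin{proof}
The subspace $R$ has a basis of $s$-sparse vectors, so it lies in a coordinate subspace of dimension at most $s\dim R$.
\end{proof}

This certifies sparsity of order at most $n/r$. Most subspaces do much better.

\begin{theorem}\label{thm:diffuse}
There are absolute constants $a,c,C>0$ such that the following holds. If $r\le an$ and the range of $V$ is uniformly distributed, then $V$ is $2an$-diffuse with probability at least $1-Ce^{-cn}$.
\end{theorem}

Our identifiability condition asks for real numbers $m_0,n_0>0$ such that
\begin{equation}\label{eq:A}
\begin{gathered}
\text{$\bXS$ has at most $m_0$ non-zero entries per column and $n_0$ per row,}\\
\text{$U$ is $2m_0$-diffuse, and $V$ is $2n_0$-diffuse.}
\end{gathered}
\end{equation}
It gives $\Omega\cap T=\{0\}$, because $\|\P_TX\|_F^2\le\|U^\top X\|_F^2+\|XV\|_F^2\le2\kappa^2\|X\|_F^2$ for $X\in\Omega$. The associated coherence parameter is
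\[
\beta_*:=\max\left\{\frac{\|U\|_{2\to\infty}}{\sqrt{n_0}},\ \frac{\|V\|_{2\to\infty}}{\sqrt{m_0}}\right\}.
\]
One should therefore take $m_0,n_0$ as large as diffuseness permits.

\subsection{Recovery guarantees}

The main theorem is deterministic.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}. Let $\delta\in(0,1]$, and suppose that a $(1-\delta)$-completion $M$ and the parameter $\lambda$ satisfy
\begin{gather}
\|MV\|_{2\to\infty}\le\frac{\delta\sqrt{n_0}}{96},\qquad
\|M^\top U\|_{2\to\infty}\le\frac{\delta\sqrt{m_0}}{96},\label{eq:B}\\
\lambda\ge24000\,\beta_*/\delta,\qquad \lambda\|M\|\le1/4.\label{eq:C}
\end{gather}
If $(\bXS,\bXL)$ is feasible for \eqref{eq:opt1}, then every solution $(\hXS,\hXL)$ satisfies, for all $\rho>0$,
\begin{align*}
\max\{\|\hXS-\bXS\|_1,\ \|\hXL-\bXL\|_1\}&\le\Bigl(\frac{270}{\delta}+11\lambda\alpha(\rho)\Bigr)\epsilon,\\
\|\hXL-\bXL\|_*&\le\Bigl(\frac{264}{\delta\sqrt{\min\{m_0,n_0\}}}+11\lambda\Bigr)\epsilon .
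\end{align*}
In particular, recovery is exact when $\epsilon=0$. For arbitrary $Y$, every solution of \eqref{eq:opt2} satisfies the two bounds on $\hXL-\bXL$ with $\epsilon:=\|Y-\bXS-\bXL\|_1+mn\lambda\mu/4$.
\end{theorem}

For $M=\sign(\bXS)$ and $\delta=1$, condition \eqref{eq:B} follows from \eqref{eq:A}, since $\kappa<1/96$. Under \eqref{eq:A}, exact recovery is therefore possible whenever
\begin{equation}\label{eq:simple}
\|\sign(\bXS)\|\cdot\beta_*\le10^{-5}.
\end{equation}

This contains the condition of \cite[Theorem 2]{HKZ}, up to its constant. Take
\[
m_0=\frac{\kappa^2}{2\rho\beta(\rho)},\qquad n_0=\frac{\kappa^2\rho}{2\beta(\rho)}.
\]
Proposition~\ref{prop:incoh} gives diffuseness, and $\beta_*\le\sqrt2\,\beta(\rho)/\kappa$. Hence \eqref{eq:A} and \eqref{eq:simple} hold once $\alpha(\rho)\beta(\rho)$ is below an absolute constant. With $\lambda=1/(4\alpha(\rho))$, the entry-wise error is $O(\epsilon)$, compared with $O(\epsilon+\epsilon_*/\lambda)$ in \cite{HKZ}.

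For random subspaces, the hypotheses reduce to conditions on the outliers alone. Call $\bXS$ \emph{admissible} if it has at most $am$ non-zero entries per column and $an$ per row, with $a$ from Theorem~\ref{thm:diffuse}. Put
\[
\ell:=r+\log(m+n).
\]

\begin{theorem}\label{thm:random}
There are absolute constants $\theta_0,c_1,C_1>0$ with the following property. Let the column space and the row space of $\bXL$ each be uniformly distributed, and let $\lambda=C_1\delta^{-1}\sqrt{\ell/(mn)}$. Each statement below holds with probability at least $1-C_1(m+n)^{-3}$, with $m_0=am$ and $n_0=an$.
\begin{enumerate}
\item Let $\delta=1/2$ and $\ell\le c_1\min\{m,n\}$. The hypotheses of Theorem~\ref{thm:main} hold simultaneously for all admissible $\bXS$ with
\[
\nu_{\theta_0}\le c_1\sqrt{mn/\ell}.
\]
\item Let $\delta\in(0,1]$ and $\ell\le c_1\delta^2\min\{m,n\}$. The hypotheses of Theorem~\ref{thm:main} hold for any one admissible $\bXS$, fixed in advance, with
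\[
\nu_{1-\delta}\le c_1\delta\sqrt{mn/\ell}.
\]
\end{enumerate}
\end{theorem}

The two subspaces need not be independent, and nothing else is assumed about $\bXL$. The following converse applies to every pair $(\bXS,\bXL)$.

\begin{proposition}\label{prop:converse}
If, for some $\lambda>0$, the pair $(\bXS,\bXL)$ minimizes $g$ among all decompositions of $\bXS+\bXL$, then $\nu_1\le\sqrt{mn/r}$.
\end{proposition}
\begin{proof}
By optimality, some $Q$ is a subgradient both of $\lambda\|\cdot\|_1$ at $\bXS$ and of $\|\cdot\|_*$ at $\bXL$. Then $Q/\lambda$ is a $1$-completion and $\|Q\|\le1$, so $\nu_1\le1/\lambda$. Also $QV=U$, so $r\le\|Q\|_F^2\le\lambda^2mn$.
\end{proof}

Thus, for an admissible pattern and ranks between $\log(m+n)$ and a constant fraction of $\min\{m,n\}$, the critical rank lies between a constant times $\delta^2mn/\nu_{1-\delta}^2$ and $mn/\nu_1^2$. These agree in order whenever $\nu_{1-\delta}=O(\nu_1)$ for some fixed $\delta>0$. We do not determine the critical rank for patterns where this fails.

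\subsection{Examples}

In these examples, $\bXL$ is as in Theorem~\ref{thm:random}, and $c,C$ denote absolute constants. We use the following fact \cite[Theorem 4.4.5]{Ver}. A matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C\sqrt{m+n}$, both in expectation and with probability at least $1-2e^{-(m+n)}$.

\subsubsection{Adversarial locations}

Let an adversary who knows $\bXL$ choose any admissible support. Let the signs then be independent and uniform, with arbitrary magnitudes. With high probability $\nu_0\le C\sqrt{m+n}$, so Theorem~\ref{thm:random}(1) gives exact recovery for $\ell\le c\min\{m,n\}$. For a support of constant density, the condition of \cite{HKZ} requires $r=O(1)$.

If the adversary also chooses the signs, the bound $\nu_0\le\alpha(\rho)$ still allows a fraction $c/\sqrt\ell$ of each row and column.

\subsubsection{Random locations and adversarial values}

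Let $Z_{ij}$ be independent Bernoulli variables with mean $p\le\min\{a,\theta_0\}/2$. An adversary who knows $Z$ and $\bXL$ chooses any $\bXS$ supported within $\{Z_{ij}=1\}$. Put
\[
F:=\max_{\|\Delta\|_*\le1}\sum_{ij}(Z_{ij}-p)|\Delta_{ij}|.
\]
By the minimax theorem and $\theta_0\ge p/(1-p)$, every such $\bXS$ has
\[
\nu_{\theta_0}=\max_{\|\Delta\|_*\le1}\bigl(\langle\sign(\bXS),\Delta\rangle-\theta_0\|\P_{\Omega^\perp}\Delta\|_1\bigr)\le\frac F{1-p}.
\]
Let $\xi_{ij}$ be independent signs. Symmetrization and the contraction principle for $t\mapsto|t|$ \cite[Chapter 11]{BLM} give
\[
\mathbb EF\le2\,\mathbb E\|(\xi_{ij}Z_{ij})\|\le C\sqrt{m+n}.
\]
Since $F$ is convex and $1$-Lipschitz in $Z$, we have $\Pr(F>\mathbb EF+t)\le e^{-t^2/2}$ \cite[Theorem 6.10]{BLM}. Admissibility follows from Hoeffding's inequality.

So with high probability recovery is again exact for $\ell\le c\min\{m,n\}$, with $p$ a constant. In this model, \cite{HKZ} allows a fraction of order $1/(r\log m\log n)$.

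\subsubsection{Deterministic patterns}

Let $m=n$, and let $\sign(\bXS)$ be block diagonal. Each block is the Kronecker product of a $k\times k$ Hadamard matrix and the $w\times w$ all-ones matrix, where $kw\le an$. Every completion contains such a block, so $\nu_\theta=w\sqrt k$ for all $\theta$.

Recovery succeeds with high probability if $\ell\le c\min\{n,\ n^2/(kw^2)\}$. It fails for every $\bXL$ and every $\lambda$ if $r>n^2/(kw^2)$. When $kw$ is proportional to $n$ and $k\ge C\log n$, the critical rank therefore has order $k$. The support depends only on $kw$, so no condition on the support alone can detect this threshold.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Norms}

Write $X_i\in\R^n$ for the $i$th row of $X$. Let $\|X\|_{\rm row}$ and $\|X\|_{\rm col}$ be the sums of the Euclidean norms of the rows and of the columns. For $u,v>0$, define the norms
\begin{align*}
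\Phi(X)&:=\min\{\|A\|_*+u\|B\|_{\rm row}+v\|C\|_{\rm col}:X=A+B+C\},\\
\Phi^*(X)&:=\max\{\|X\|,\ \|X\|_{2\to\infty}/u,\ \|X^\top\|_{2\to\infty}/v\}.
\end{align*}
Treating the three summands separately gives
\begin{equation}\label{eq:norms}
|\langle W,X\rangle|\le\Phi^*(W)\Phi(X),\qquad \min\{1,u,v\}\|X\|_*\le\Phi(X)\le\|X\|_* .
\end{equation}
We always choose $u,v$ so that
\begin{equation}\label{eq:uv}
\|U\|_{2\to\infty}\le\kappa u,\qquad\|V\|_{2\to\infty}\le\kappa v.
\end{equation}
Expanding $CV$ as a sum of rank-one matrices shows that $\|CV\|_*\le\kappa v\|C\|_{\rm col}$. Right multiplication by $VV^\top$ increases neither $\|A\|_*$ nor $\|B\|_{\rm row}$. Hence, using symmetry for the second bound,
\begin{equation}\label{eq:proj}
\Phi(XVV^\top)\le\Phi(X),\qquad\Phi(UU^\top X)\le\Phi(X).
\end{equation}

\subsection{Some lemmas}

The first lemma replaces an approximating subspace by one spanned by the vectors being approximated.

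\begin{lemma}\label{lem:select}
Let $x_1,\dots,x_m\in\R^n$, and let $F$ be a subspace of dimension at most $k$, where $k\geq1$ is an integer. Some subspace $R$ spanned by at most $2k$ of the $x_i$ satisfies $\dist(x_i,R)\le2\dist(x_i,F)$ for all $i$.
\end{lemma}
\begin{proof}
We may assume that the $x_i$ span more than $2k$ dimensions. Fix $\eta>0$ and put $y_i=x_i/(\dist(x_i,F)+\eta)$. Choose $2k-1$ of the $y_i$ that span a parallelepiped of maximal volume, and let $R$ be their span.

Suppose $h:=\dist(y_i,R)>0$. Let $W$ have as its columns the chosen vectors and $y_i$, and let $\sigma_1\ge\dots\ge\sigma_{2k}>0$ be its singular values. By maximality, each column is at distance at least $h$ from the span of the others. The inverse squares of these distances are the diagonal entries of $(W^\top W)^{-1}$. Thus
\[
\sum_j\sigma_j^{-2}\le2k/h^2,\qquad \sum_{j>k}\sigma_j^2\le\|(I-P_F)W\|_F^2\le2k.
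\]
Cauchy--Schwarz over $j>k$ gives $k^2\le4k^2/h^2$, so $h\le2$. There are finitely many possible $R$, so we may let $\eta\to0$ along a sequence on which $R$ is constant.
\end{proof}

\begin{lemma}\label{lem:dyadic}
For any finite sequence $z_1\ge z_2\ge\dots\ge0$ and any $h>0$,
\[
\sum_{t\ge0}2^{t/2}\Bigl(\sum_{j>2^th}z_j^2\Bigr)^{1/2}\le\frac{3.5}{\sqrt h}\sum_jz_j .
\]
\end{lemma}
\begin{proof}
The left side is a seminorm in $z$, and $z$ is a non-negative combination of indicators of sets $\{1,\dots,N\}$. For such an indicator, the left side is at most
\[
\sqrt N\sum_{t\geq0:\,2^t<N/h}2^{t/2}\le\frac{N}{(1-2^{-1/2})\sqrt h}.\qedhere
\]
\end{proof}

The last lemma is needed only for random subspaces. It uses Warren's theorem \cite{War} in the form given in \cite{GJ}: any $K\ge D$ real polynomials of degree at most $d$ in $D$ variables realize at most $(8edK/D)^D$ sign vectors in $\{-1,0,1\}^K$.

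\begin{lemma}\label{lem:net}
For every $\eta\in(0,1)$ there is $\zeta\in(0,1)$ with the following property. Let $f:\R^D\to\R^N$ be a polynomial map of degree at most two, with $1\le D\le\zeta N$. Every subset of $f(\R^D)$ lying in the unit ball contains an $\eta$-net of itself with at most $e^{\eta^2N/2}$ points.
\end{lemma}
\begin{proof}
Let $L$ be a positive multiple of $\eta/2$. Place $q=4L/\eta+1$ equally spaced thresholds from $-L/\sqrt N$ to $L/\sqrt N$. Classify points by comparing each coordinate with each threshold. By Warren's theorem, there are at most $(16eqN/D)^D$ classes.

Within a class, the set $I=\{i:|x_i|>L/\sqrt N\}$ is fixed and has size at most $N/L^2$. Every other coordinate varies by at most $\eta/(2\sqrt N)$. The unit ball of $\R^I$ can be split into at most $(9/\eta)^{|I|}$ pieces of diameter at most $\eta/2$. We obtain at most
\[
(16eqN/D)^D\,(9/\eta)^{N/L^2}
\]
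pieces of diameter at most $\eta$. Each factor is at most $e^{\eta^2N/4}$ if we first take $L$ large and then $\zeta$ small. Pick one point from each non-empty piece.
\end{proof}

\section{Rank-sparsity incoherence}\label{sec:incoh}

Throughout this section, $u$ and $v$ satisfy \eqref{eq:uv}.

\subsection{Matrices with sparse rows}

The singular vectors of a sparse matrix need not be sparse. However, at every dyadic rank its rows are well approximated by the span of a few of them, and diffuseness applies to that span.

\begin{lemma}\label{lem:rows}
If $V$ is $s$-diffuse and every row of $X$ is $s$-sparse, then $\Phi(XVV^\top)\le71\kappa\,\Phi(X)$.
\end{lemma}
\begin{proof}
Let $X=A+B+C$ attain $\Phi(X)$.

\emph{Step 1: approximation at each scale.} For $t\ge0$, let $F_t$ be spanned by the leading $\lfloor2^{t-1}\rfloor$ right singular vectors of $A$. Let $J_t$ index the $\lfloor2^t/v^2\rfloor$ longest columns of $C$, with ties broken in a fixed order. In both cases, take all of them if there are too few. Write $\R^{J_t}$ for the corresponding coordinate subspace, and put
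\[
d_{it}:=\dist(A_i,F_t)+\dist(C_i,\R^{J_t}).
\]
Then $d_{it}=0$ for large $t$, and
\begin{equation}\label{eq:approx}
\dist(X_i,F_t+\R^{J_t})\le d_{it}+\|B_i\|.
\end{equation}
Apply Lemma~\ref{lem:dyadic} to the singular values of $A$ with $h=1/2$, and to the column norms of $C$ with $h=v^{-2}$. This gives
\begin{equation}\label{eq:sum}
\sum_{t\ge0}2^{t/2}\Bigl(\sum_id_{it}^2\Bigr)^{1/2}\le5\bigl(\|A\|_*+v\|C\|_{\rm col}\bigr).
\end{equation}

\emph{Step 2: a chain of subspaces.} Let $X_i^t$ be $X_i$ with its coordinates in $J_t$ set to zero. For a set $I$ of row indices, the space $R=\R^{J_t}+\spn\{X_i:i\in I\}$ is the orthogonal sum of $\R^{J_t}$ and the span of the $s$-sparse vectors $X_i^t$, $i\in I$. By \eqref{eq:uv} and diffuseness,
\begin{equation}\label{eq:energy}
\|P_RV\|_F^2\le\kappa^2(2^t+|I|).
\end{equation}
We construct sets $I_0\subseteq I_1\subseteq\cdots$ such that the corresponding spaces $R_t$, with projectors $P_t$, satisfy the following for all $i$:
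\begin{enumerate}
\item[(a)] $\dist(X_i,R_t)\le2(d_{it}+\|B_i\|)$;
\item[(b)] $\|V^\top(I-P_t)X_i\|\le2\kappa\dist(X_i,R_t)$;
\item[(c)] $|I_t|\le5\cdot2^t$.
\end{enumerate}
Take $I_0=\emptyset$. Then (a) follows from \eqref{eq:approx} because $F_0=\{0\}$, and (b) holds because $X_i^0$ is $s$-sparse.

For $t\ge1$, apply Lemma~\ref{lem:select} to the vectors $X_i^t$ and the projection of $F_t$ onto $(\R^{J_t})^\perp$, with $k=2^{t-1}$. Add the selected indices to $I_{t-1}$. The resulting set has at most $3.5\cdot2^t$ elements, and it satisfies (a) by \eqref{eq:approx}.

Now, as long as some row violates (b) for the current space $R$, add its index. This preserves (a). It extends $R$ by the unit vector $z$ in the direction of $(I-P_R)X_i$, and so increases $\|P_RV\|_F^2$ by $\|V^\top z\|^2>4\kappa^2$. After $q$ additions, \eqref{eq:energy} gives
\[
4q\le2^t+3.5\cdot2^t+q.
\]
The process therefore stops with $q\le1.5\cdot2^t$, and (a)--(c) hold. The spaces $R_t$ are nested, and
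\begin{equation}\label{eq:PtV}
\|P_0V\|\le\kappa,\qquad\|P_{t+1}V\|_F\le\kappa\sqrt{12}\cdot2^{t/2}.
\end{equation}

\emph{Step 3: summing along the chain.} Let $\tau_i$ be the first $t$ with $d_{it}\le\|B_i\|$. Write
\[
X=XP_0+\sum_{t\ge0}W_t+W_\infty .
\]
Here row $i$ of $W_t$ is $(P_{t+1}-P_t)X_i$ if $t<\tau_i$, and zero otherwise. Row $i$ of $W_\infty$ is $(I-P_{\tau_i})X_i$.

By (a), row $i$ of $W_t$ has norm at most $4d_{it}$. Since $W_t=W_tP_{t+1}$, the bounds \eqref{eq:sum} and \eqref{eq:PtV} give
\[
\sum_t\|W_tVV^\top\|_*\le\sum_t\|W_t\|_F\|P_{t+1}V\|_F\le70\kappa\bigl(\|A\|_*+v\|C\|_{\rm col}\bigr).
\]
By (a) and (b) at $t=\tau_i$,
\[
\|W_\infty VV^\top\|_{\rm row}\le8\kappa\|B\|_{\rm row}.
\]
Finally, $P_0$ is a coordinate projector with $\|P_0V\|\le\kappa$, so
\[
\Phi(XP_0VV^\top)\le\|AP_0V\|_*+u\|BP_0V\|_{\rm row}+\|CP_0V\|_*\le\kappa\,\Phi(X).
\]
Adding the three contributions proves the lemma.
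\end{proof}

\subsection{Projection onto the tangent space}

An arbitrary matrix has sparse rows up to an error controlled by its entries outside the support of $\bXS$. This leads to the estimate on which the recovery guarantee rests.

\begin{lemma}\label{lem:tangent}
Assume \eqref{eq:A}. Let $\omega\ge\beta_*/\kappa$, $u=\omega\sqrt{n_0}$ and $v=\omega\sqrt{m_0}$. For every $\Delta\in\R^{m\times n}$,
\[
\Phi(\P_T\Delta)\le\tfrac13\|\P_{T^\perp}\Delta\|_*+8\omega\|\P_{\Omega^\perp}\Delta\|_1 .
\]
\end{lemma}
\begin{proof}
The choice of $\omega$ ensures \eqref{eq:uv}. Put $\Lambda=\|\P_{\Omega^\perp}\Delta\|_1$. Obtain $E$ from $\P_{\Omega^\perp}\Delta$ by setting to zero the $\lfloor n_0\rfloor$ entries of largest magnitude in each row. Then $X:=\Delta-E$ has $2n_0$-sparse rows.

If row $i$ of $\P_{\Omega^\perp}\Delta$ has $1$-norm $\Lambda_i$, then the entries of $E_i$ have magnitude at most $\Lambda_i/(\lfloor n_0\rfloor+1)$. So $\|E_i\|\le\Lambda_i/\sqrt{n_0}$, and $\Phi(E)\le\omega\Lambda$. Lemma~\ref{lem:rows} and \eqref{eq:proj} give
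\[
\Phi(\Delta VV^\top)\le71\kappa\,\Phi(X)+\Phi(E)\le71\kappa\,\Phi(\Delta)+2\omega\Lambda .
\]
The same bound holds for $UU^\top\Delta$ by transposition, and for $UU^\top\Delta VV^\top$ by \eqref{eq:proj}. As $213\kappa<1/4$,
\[
\Phi(\P_T\Delta)\le\tfrac14\Phi(\Delta)+6\omega\Lambda\le\tfrac14\Phi(\P_T\Delta)+\tfrac14\|\P_{T^\perp}\Delta\|_*+6\omega\Lambda .
\]
Rearranging gives the claim.
\end{proof}

\section{Analysis of the two formulations}\label{sec:opt}

Assume \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C}. Set $\omega=\lambda\delta/24$, so that $\omega\ge\beta_*/\kappa$, and define $u,v$ as in Lemma~\ref{lem:tangent}. We first show that the objective grows as the decomposition moves away from the target.

\begin{lemma}\label{lem:growth}
For every $\Delta\in\R^{m\times n}$,
\[
\Gamma(\Delta):=g(\bXS-\Delta,\bXL+\Delta)-g(\bXS,\bXL)\ \ge\ \tfrac14\|\P_{T^\perp}\Delta\|_*+\tfrac12\lambda\delta\|\P_{\Omega^\perp}\Delta\|_1 .
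\]
\end{lemma}
\begin{proof}
Put $N=\|\P_{T^\perp}\Delta\|_*$ and $\Lambda=\|\P_{\Omega^\perp}\Delta\|_1$. The subgradient inequalities for the two norms give
\begin{align*}
\|\bXL+\Delta\|_*-\|\bXL\|_*&\ge\langle UV^\top,\Delta\rangle+N,\\
\|\bXS-\Delta\|_1-\|\bXS\|_1&\ge-\langle\sign(\bXS),\Delta\rangle+\Lambda\ \ge\ -\langle M,\Delta\rangle+\delta\Lambda .
\end{align*}
Since $\lambda|\langle M,\P_{T^\perp}\Delta\rangle|\le N/4$,
\[
\Gamma(\Delta)\ge\tfrac34N+\lambda\delta\Lambda+\langle UV^\top-\lambda\P_TM,\ \P_T\Delta\rangle .
\]

By \eqref{eq:uv}, $\Phi^*(UV^\top)\le1$. The identity $\P_TM=MVV^\top+UU^\top M(I-VV^\top)$ gives $\lambda\|\P_TM\|\le1/2$. Together with \eqref{eq:B}, it also gives
\[
\lambda\|\P_TM\|_{2\to\infty}\le\lambda\|MV\|_{2\to\infty}+\lambda\|U\|_{2\to\infty}\|M\|\le\frac u4+\frac{\kappa u}4\le\frac u2 .
\]
The columns are bounded in the same way, so $\Phi^*(\lambda\P_TM)\le1/2$. By \eqref{eq:norms} and Lemma~\ref{lem:tangent},
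\[
\Gamma(\Delta)\ge\tfrac34N+\lambda\delta\Lambda-\tfrac32\bigl(\tfrac13N+8\omega\Lambda\bigr)=\tfrac14N+\tfrac12\lambda\delta\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=\hXL-\bXL$. We claim that $\Gamma(\Delta)\le2\lambda\epsilon$ for both programs.

For \eqref{eq:opt1}, feasibility gives $\|\hXS-(\bXS-\Delta)\|_1\le2\epsilon$, and optimality gives $g(\hXS,\hXL)\le g(\bXS,\bXL)$. The claim follows.

For \eqref{eq:opt2}, put $E=Y-\bXS-\bXL$ and $W=\hXS+\hXL-Y$, so that $\hXS=\bXS-\Delta+E+W$. Comparison with the point $(\bXS+E,\bXL)$ gives
\[
\Gamma(\Delta)\le2\lambda\|E\|_1+\lambda\|W\|_1-\frac{\|W\|_F^2}{2\mu}\le2\lambda\|E\|_1+\frac{mn\lambda^2\mu}2=2\lambda\epsilon .
\]

Lemmas~\ref{lem:tangent} and~\ref{lem:growth} now give $\|\P_{\Omega^\perp}\Delta\|_1\le4\epsilon/\delta$ and
\[
\Phi(\Delta)\le\tfrac43\|\P_{T^\perp}\Delta\|_*+\tfrac13\lambda\delta\|\P_{\Omega^\perp}\Delta\|_1\le\tfrac{16}3\Gamma(\Delta)\le11\lambda\epsilon .
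\]
The trace norm bound follows from \eqref{eq:norms}. Moreover, $\Phi^*(\sign(\P_\Omega\Delta))\le\max\{\alpha(\rho),1/\omega\}$, so
\[
\|\P_\Omega\Delta\|_1=\langle\sign(\P_\Omega\Delta),\Delta\rangle\le\bigl(11\lambda\alpha(\rho)+264/\delta\bigr)\epsilon .
\]
Adding $\|\P_{\Omega^\perp}\Delta\|_1$ bounds $\|\Delta\|_1$. For \eqref{eq:opt1}, we also have $\|\hXS-\bXS\|_1\le\|\Delta\|_1+2\epsilon$.
\end{proof}

\section{Analysis of random subspaces}\label{sec:random}

Conditions \eqref{eq:A}--\eqref{eq:C} depend on $U$ and $V$ only through their ranges. We may therefore take $V=G(G^\top G)^{-1/2}$, where $G\in\R^{n\times r}$ is standard Gaussian.

We use two standard facts \cite{DS}. A standard Gaussian vector in $\R^N$ has norm above $\sqrt N+t$ with probability at most $e^{-t^2/2}$. If $r\le n/16$, then with probability at least $1-2e^{-n/32}$,
\begin{equation}\label{eq:sv}
\text{all singular values of $G$ lie in }[\sqrt n/2,\ 2\sqrt n].
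\end{equation}

A basis of sparse vectors can be arbitrarily ill-conditioned, so a net of such bases does not give a net of their spans. Lemma~\ref{lem:net} avoids this difficulty.

\begin{proof}[Proof of Theorem~\ref{thm:diffuse}]
Let $\eta=\kappa/10$, and take $\zeta$ from Lemma~\ref{lem:net}. Choose $a>0$ so that
\[
a\le\eta^2,\qquad 2a+a/\kappa^2\le\zeta,\qquad 2a\log(e/(2a))\le\eta^2/2 .
\]
Let $s=\lfloor2an\rfloor$; we may assume $s\ge1$. Since $\|P_RV\|_F^2\le r$, only dimensions $1\le k<r/\kappa^2$ need checking.

Let $\mathcal B_k$ be the set of $n\times k$ matrices with orthonormal columns whose range is spanned by $s$-sparse vectors. Each element can be written as $XW$, where $W$ is $k\times k$ and the $k$ columns of $X$ are supported within sets of size $s$. There are at most $\binom ns^k\le e^{\eta^2nk/2}$ choices of these sets.

For each choice, $(X,W)\mapsto XW/\sqrt k$ is a quadratic map into $\R^{nk}$ with $ks+k^2\le\zeta nk$ variables. By Lemma~\ref{lem:net}, $\mathcal B_k$ therefore contains an $\eta\sqrt k$-net, in Frobenius norm, with at most $e^{\eta^2nk}$ points.

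For a fixed net point $B_0$, the matrix $B_0^\top G$ is standard Gaussian. Hence
\[
\|B_0^\top G\|_F\le\sqrt{kr}+2\eta\sqrt{nk}\le3\eta\sqrt{nk}
\]
except with probability $e^{-2\eta^2nk}$. This holds for all $k$ and all net points, together with \eqref{eq:sv}, except with probability at most
\[
2e^{-n/32}+\sum_{k\ge1}e^{-\eta^2nk}\le Ce^{-cn}.
\]
On that event, every $B\in\mathcal B_k$ satisfies
\[
\|B^\top V\|_F\le\frac2{\sqrt n}\bigl(3\eta\sqrt{nk}+\eta\sqrt k\cdot2\sqrt n\bigr)=\kappa\sqrt k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $c_1$ small. Since $\ell\le c_1\min\{m,n\}$, Theorem~\ref{thm:diffuse} and \eqref{eq:sv} hold for both subspaces, except with probability $O((m+n)^{-3})$. Then \eqref{eq:A} holds for all admissible $\bXS$.

Fix $x\in\R^n$. Outside a further event of probability at most $(m+n)^{-4}$,
\begin{equation}\label{eq:fixed}
\|V^\top x\|\le\frac{2\|G^\top x\|}{\sqrt n}\le\frac{2\|x\|}{\sqrt n}\bigl(\sqrt r+\sqrt{8\log(m+n)}\bigr)\le6\|x\|\sqrt{\ell/n}.
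\end{equation}
The analogous bound holds for $U$. Applying these to all coordinate vectors gives $\beta_*\le6\sqrt{\ell/(amn)}$.

Let $M$ be a completion attaining $\nu_{\theta_0}$ in part 1, or $\nu_{1-\delta}$ in part 2. Condition \eqref{eq:C} holds if $C_1\ge144000/\sqrt a$ and $c_1\le1/(8C_1)$. It remains to check \eqref{eq:B}. By symmetry, we consider only rows.

For part 1, set $\theta_0=\kappa\sqrt a$, so that $M$ is also a $(1/2)$-completion. Each row of $M$ is an $n_0$-sparse sign vector plus a vector of norm at most $\theta_0\sqrt n$. Hence
\[
\|V^\top M_i\|\le\kappa\sqrt{n_0}+\theta_0\sqrt n=2\kappa\sqrt{n_0}\le\sqrt{n_0}/192 .
\]
None of the events used so far depends on $\bXS$.

For part 2, $M$ is fixed and $\|M_i\|\le\sqrt n$. Applying \eqref{eq:fixed} to each row gives $\|V^\top M_i\|\le6\sqrt\ell$. This is at most $\delta\sqrt{n_0}/96$ when $c_1\le a/576^2$. A union bound completes the proof.
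\end{proof}

\begin{thebibliography}{99}
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLMW} E. Cand\`es, X. Li, Y. Ma and J. Wright. Robust principal component analysis? \emph{J. ACM}, 2011.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}, 2011.
\bibitem{CFMY} Y. Chen, J. Fan, C. Ma and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data. \emph{Ann. Statist.}, 2021.
\bibitem{CJSC} Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. \emph{IEEE Trans. Inform. Theory}, 2013. arXiv:1104.0354.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
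\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2006.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem{GT} S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280, 2001.
\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with outliers. arXiv:1011.1518, 2010.
\bibitem{KP} G. Kalachev and P. Panteleev. Two-sided robustly testable codes. arXiv preprint, 2022.
\bibitem{LV} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{NNSAJ} P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. \emph{NIPS}, 2014.
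\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{War} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 1968.
\bibitem{YPCC} X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. \emph{NIPS}, 2016.
\end{thebibliography}

\end{document}
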